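# Exact self-normalized moderate and large deviations for the maximum of sums and for curved boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X,X_1,X_2,\dots$ be i.i.d., $S_k=\sum_{i\le k}X_i$ and $V_n^2=\sum_{i\le n}X_i^2$. For a positive $g\in C^2[0,1]$ we determine, up to a factor $1+o(1)$, the probability that $S_k\ge xg(k/n)V_n$ for some $k\le n$. One formula covers two settings, neither of which requires a finite mean. In the first, $x\to\infty$, $x=o(\sqrt n)$, $X$ is in the centered Feller class and $\liminf\mathsf P(S_n>0)>0$. In the second, $X$ has any continuous law with $\mathsf P(X>0)>0$, and $x/\sqrt n$ tends to an interior point of the range where a crossing is rare but possible. If $S_n/a_n$ has a non-degenerate stable limit that charges $(0,\infty)$, the moderate deviation tails of $\max_kS_k/V_n$ and $S_n/V_n$ have an explicit limiting ratio, which can lie on either side of $2$. For other laws with mean zero, and at large deviation levels, this ratio can be exponentially large.

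## 1. Introduction and main results

Throughout, $X,X_1,X_2,\dots$ are i.i.d. and non-degenerate. Write $S_0=0$ and
$$
S_n=\sum_{i=1}^nX_i,\qquad V_n^2=\sum_{i=1}^nX_i^2,\qquad M_n=\max_{1\le k\le n}S_k,\qquad \kappa_n(x)=\frac{\mathsf P(M_n\ge xV_n)}{\mathsf P(S_n\ge xV_n)}.
$$
Suppose that $\mathsf EX=0$ and $\mathsf E|X|^3<\infty$. Improving on Hu, Shao and Wang [6], Liu, Shao and Wang [11] proved that
$$
\mathsf P(M_n\ge xV_n)\sim2(1-\Phi(x))\qquad\text{uniformly for }0\le x\le o(n^{1/6}).\tag{1.1}
$$
The optimal error bound in (1.1) was recently found by Liu, Shao, Shi and Xu [10]. In this range the walk behaves like a Brownian motion, and the reflection principle accounts for the factor $2$.

The theory of $S_n/V_n$ extends far beyond the normal approximation. With no moment assumption, Shao [15] showed that $\mathsf P(S_n\ge z\sqrt nV_n)^{1/n}$ tends to
$$
\rho(z)=\sup_{b>0}\inf_{t>0}e^{-tz^2/2}\,\mathsf Ee^{t(bX-b^2X^2/2)}.\tag{1.2}
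$$
He also found the logarithmic moderate deviations under stable attraction, and Jing, Shao and Zhou [9] extended these to the centered Feller class. Exact large deviation asymptotics for the sum, under regularity conditions, are given by Jing, Shao and Zhou [8] and K. Borovkov [3]. For the maximum, weak convergence under stable attraction follows from Csörgő and Hu [4], but we know of no counterpart of these deviation theorems. The classical exact results on boundary crossing, such as those of A. A. Borovkov [2] and Siegmund [16], use a deterministic normalization and exponential moments.

This paper obtains exact asymptotics for the maximum in all three situations: stable attraction, the Feller class and large deviations. We begin with the stable case. The quadratic variation of a Lévy process $Z$ is denoted by $[Z]$.

**Theorem 1.** *Suppose that $S_n/a_n\to Z_1$ in distribution, where $Z$ is a non-degenerate strictly stable process of index $0<\alpha\le2$ and $\mathsf P(Z_1>0)>0$. Let $\tau$ be the positive zero of $\Psi(s)=\log\mathsf Ee^{sZ_1-[Z]_1/2}$, let $T=Z_1/[Z]_1^{1/2}$, and put*
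$$
\kappa=\exp\Big\{\alpha\int_0^\infty\mathsf E\big(1-e^{\tau vT}\big)^+e^{-v^2/2}\,\frac{dv}v\Big\}.\tag{1.3}
$$
*If $x\to\infty$ and $x=o(\sqrt n)$, then $\kappa_n(x)\to\kappa$ and*
$$
\mathsf P(M_n\ge xV_n)\sim\frac{2\kappa}{\alpha\tau x\sqrt{2\pi}}\,\rho(x/\sqrt n)^n.\tag{1.4}
$$
*If also $\mathsf P(Z_1<0)>0$ and $-\tau'$ is the negative zero of $\Psi$, then $1<\kappa\le1+\tau/\tau'$, with equality exactly when $Z$ has no negative jumps. In particular, $\kappa=2$ if $\alpha=2$; $\kappa<2$ if $\alpha<2$ and $Z$ is symmetric; and $\kappa>2$ if $1<\alpha<2$ and $Z$ has no negative jumps.*

Here $T$ has the limit law of $S_n/V_n$ found by Logan, Mallows, Rice and Shepp [12]. The constant $\tau$ and the factor $2/\alpha$ agree with the description of the tail of that law in [12, 15].

At levels of order $\sqrt n$ a second regime appears. Let
$$
L(\lambda,\theta)=\log\mathsf Ee^{\lambda X-\theta X^2},\qquad\lambda\in\mathbb R,\ \theta>0,
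$$
which is finite for every law. Put $z_0=(\mathsf EX)^+/(\mathsf EX^2)^{1/2}$, with $z_0=0$ if $\mathsf EX^2=\infty$.

**Theorem 2.** *Let $X$ have a continuous distribution function and $\mathsf P(X>0)>0$. Let $x=z\sqrt n$ with $z_0<z<1$. For $b>0$ and $0\le u\le1$ set*
$$
I(b,u)=\sup_{t>0}\big\{tz^2/2-uL(tb,tb^2/2)-(1-u)L(0,tb^2/2)\big\}.
$$
*Then*
$$
\lim_{n\to\infty}\mathsf P(M_n\ge xV_n)^{1/n}=e^{-\min I}=\sup_{b>0}\inf_{t>0}e^{-tz^2/2}\max\big\{\mathsf Ee^{t(bX-b^2X^2/2)},\ \mathsf Ee^{-tb^2X^2/2}\big\}.\tag{1.5}
$$
*Suppose further that $I$ has a single minimum point $(b,u)$. Let $t$ attain the supremum there, and put $\lambda=tb$, $\theta=tb^2/2$.*

*(i) If $u=1$ and $L(\lambda,\theta)>L(0,\theta)$, then*
$$
\kappa_n(x)\to\exp\Big\{\sum_{j\ge1}\frac{e^{-jL(\lambda,\theta)}}j\,\mathsf E\big[(1-e^{\lambda S_j})^+e^{-\theta V_j^2}\big]\Big\}<\infty.
$$

*(ii) If $u<1$ and the Hessian of $I$ at $(b,u)$ is non-singular, then $\mathsf P(M_n\ge xV_n)\sim Ce^{-n\min I}$ for some $0<C<\infty$, and $\kappa_n(x)$ grows exponentially.*

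The rates (1.2) and (1.5) can differ even when $X$ is centered. The same effect occurs at moderate levels.

**Theorem 3.** *(i) There are a bounded, continuously distributed $X$ with $\mathsf EX=0$ and numbers $z\in(0,1)$, $c>0$ such that $\kappa_n(z\sqrt n)\ge e^{cn}$ for all large $n$.*

*(ii) There is an $X$ with $\mathsf EX=0$ and $\mathsf E|X|^p<\infty$ for all $0<p<2$ such that, for each $0<\beta<1/2$, we have $\kappa_n(n^\beta)\ge\exp(n^{2\beta})$ for infinitely many $n$.*

This is caused by self-normalization. For a deterministic level $y$ one has $\mathsf P(M_n\ge y)\le\mathsf P(S_n\ge y)/\inf_k\mathsf P(S_k\ge0)$, and the infimum is positive in both examples.

Theorems 1–3 rest on a single formula, which also allows a curved boundary. Let $g\in C^2[0,1]$ be positive. Since a constant factor can be moved from $g$ to $x$, we take $g\ge1$. For a sequence $x=x_n$ put
$$
p_n=\mathsf P\big(S_k\ge xg(k/n)V_n\text{ for some }1\le k\le n\big).
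$$
We assume one of the following two conditions.

**(M)** $x\to\infty$, $x=o(\sqrt n)$, $\liminf_n\mathsf P(S_n>0)>0$, and
$$
\limsup_{v\to\infty}\frac{v^2\mathsf P(|X|>v)+v\,|\mathsf EX\mathbf 1\{|X|\le v\}|}{\mathsf EX^2\mathbf 1\{|X|\le v\}}<\infty.\tag{1.6}
$$

**(L)** $X$ has a continuous distribution function, $\mathsf P(X>0)>0$, and $x/\sqrt n\to z\in(z_-,z_+)$, where
$$
z_-=z_0\max_{0\le u\le1}\frac u{g(u)},\qquad z_+=\sup\frac{uy_1}{g(u)\{uy_1^2+(1-u)y_0^2\}^{1/2}}.
$$
The supremum is over $0<u\le1$ and over points $y_0,y_1$ of the support of $X$ with $y_1>0$.

Condition (1.6) defines the centered Feller class. It holds exactly when, for suitable $a_n$, the sequence $S_n/a_n$ is tight and all its subsequential limits are non-degenerate (Giné and Mason [5]). In (L), $p_n\to1$ if $z<z_-$, and $p_n=0$ eventually if $z>z_+$. For $g\equiv1$ the interval is $(z_0,1)$.

For $b,t>0$ and $0\le u\le1$ write $\lambda=tb/g(u)$, $\theta=tb^2/2$ and
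$$
K(t,b,u)=n\{uL(\lambda,\theta)+(1-u)L(0,\theta)\}-tx^2/2,
$$
$$
H(b,u)=\inf_{t>0}K(t,b,u),\qquad H^*=\sup_{b,u}H(b,u),\qquad\mathcal D=\{(b,u):H(b,u)\ge H^*-x\}.
$$
When the infimum is attained at a unique $t=t(b,u)$, define at that point
$$
\sigma^2=\partial_t^2K,\qquad\gamma=\frac{ug'(u)}{g(u)}\,\partial_\lambda L(\lambda,\theta),\qquad r=e^{L(\lambda,\theta)-L(0,\theta)-\lambda\gamma},
$$
$$
R=\exp\Big\{-\sum_{j\ge1}\frac{\mathsf E_\theta\min\{1,e^{\lambda(S_j-j\gamma)}\}}{j\max(1,r)^j}\Big\}.\tag{1.7}
$$
Under $\mathsf P_\theta$ the $X_i$ are i.i.d. with law $e^{-\theta y^2-L(0,\theta)}\mathsf P(X\in dy)$.

**Theorem 4.** *Assume (M) or (L). For large $n$, the quantities $t,\sigma,R$ are well defined and positive on $\mathcal D$, and*
$$
p_n\sim\frac x{2\pi}\sum_{k=1}^n\int_{\{b:\,(b,k/n)\in\mathcal D\}}\frac{R\,e^H}{\sigma\sqrt t}(b,k/n)\,\frac{db}b.\tag{1.8}
$$
*Moreover, $\log p_n=H^*+O(\log x)$ and $-H^*\asymp x^2$. If $g\equiv1$ and $H_1^*=\sup_bH(b,1)$, then also*
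$$
\mathsf P(S_n\ge xV_n)\sim\frac x{2\pi}\int_{\{b:\,H(b,1)\ge H_1^*-x\}}\frac{e^H}{\sigma\sqrt t}(b,1)\,\frac{db}b=e^{H_1^*+O(\log x)}.\tag{1.9}
$$

**Remark 1.** Nothing is assumed about the number or the degeneracy of the maximum points of $H$. Thus (1.8) also holds at a transition between the two regimes of Theorem 2. Informally, $k$ is the crossing time, $x/b$ is the value of $V_n$, and $R$ corrects for the clustering of crossings. We do not obtain a rate of convergence.

**Remark 2.** In the setting of Theorem 1, let $\tau_u>0$ solve $u\Psi(\tau_u)+(1-u)\Psi(0)=0$. Theorem 4 and (2.2) below give
$$
x^{-2}\log p_n\to-\tfrac12\min_{0<u\le1}g(u)^2\tau_u^2.
$$
For $\alpha=2$ we have $\tau_u=u^{-1/2}$, and this is the Brownian exponent.

The proof starts from the linearization $xV_n=\inf_b(b^2V_n^2+x^2)/(2b)$, as in [15]. An Abel integral over $b$ turns it into an exact identity for the crossing event, so that only a one-dimensional local limit theorem is needed. Abel inversion has also been used, for Hotelling's statistic, by Jing, Liu, Wang and Zhou [7]. For fixed $b$ we combine the double-sum method of Pickands [13], the identity of Spitzer [17], and local estimates in the manner of Bahadur and Ranga Rao [1] and Stone [18].

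Section 2 derives the theorems from three propositions, which are proved in Sections 3–5. The letters $C$ and $c$ denote positive constants that may change from line to line. They do not depend on $n$, or on the position of a parameter within a fixed compact set.

## 2. Proofs of theorems

Put $N=n/x^2$. Since $z_+\le1$, we have $N\ge1$ for large $n$. Replacing $X$ by $X/a$ replaces $b$ by $ab$ and changes nothing else in Theorem 4, so we may measure $X$ in a unit depending on $n$. It also suffices to prove each limit relation along some subsequence of an arbitrary subsequence.

**Proposition 1.** *Under (M) or (L), the unit and the subsequence can be chosen so that the following hold.*

*(a) $NL$ converges to a function $\Lambda$, uniformly on a complex neighborhood of each compact subset of $\mathbb R\times(0,\infty)$. Under (L), the unit is $1$ and $\Lambda=z^{-2}L$. Under (M), there is a non-degenerate Lévy process $Z$ with $\mathsf Ee^{\lambda Z_s-\theta[Z]_s}=e^{s\Lambda(\lambda,\theta)}$, and $(S_{\lfloor Ns\rfloor},V^2_{\lfloor Ns\rfloor})\to(Z_s,[Z]_s)$ in distribution for each $s>0$.*

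*(b) Let*
$$
f(t,b,u)=u\Lambda(tb/g(u),tb^2/2)+(1-u)\Lambda(0,tb^2/2)-t/2,\qquad h(b,u)=\inf_{t>0}f(t,b,u),
$$
*and put $h=-\infty$ for $b\in\{0,\infty\}$. Then $e^h$ is continuous on $[0,\infty]\times[0,1]$ and is the uniform limit of $e^{H/x^2}$. Also $h^*=\max h\in(-\infty,0)$, and $\max_bh(b,1)>-\infty$ if $g\equiv1$.*

*(c) The set $\mathcal O=\{h>-\infty\}$ is contained in $(0,\infty)\times(0,1]$. On each compact subset of $\mathcal O$, the minimizer $t$ of $K$ exists and is unique for large $n$, and $t$ and $\sigma/x$ converge uniformly to positive continuous functions. There $H/x^2\to h$ together with its derivatives up to order two, and $\partial_uH=n\log r$.*

*(d) On each compact subset of $\mathcal O$ we have $R\asymp1/N$, and $R(b,u)/R(b',u')\to1$ whenever $n\to\infty$ and $|b-b'|+|u-u'|\to0$.*

We first take Theorem 4 for granted and deduce Theorems 1–3.

**Lemma 1.** *Let $g\equiv1$. Suppose that $h$ has a single maximum point, that it has the form $(b,1)$, and that $\partial_uh(b,1)>0$. Then, with $\lambda$ and $\theta$ evaluated at $(b,1)$,*
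$$
\log\kappa_n(x)=\sum_{j\ge1}\frac{e^{-jL(\lambda,\theta)}}j\,\mathsf E\big[(1-e^{\lambda S_j})^+e^{-\theta V_j^2}\big]+o(1).\tag{2.1}
$$
*The $j$th term is at most $C(jN)^{-1/2}e^{-cj/N}$.*

*Proof.* By Proposition 1, $\mathcal D$ shrinks to $(b,1)$, and $H^*=H_1^*$ for large $n$. Let $\eta_n\to0$ so slowly that $\eta_nx^2\to\infty$ and the box $[b-\eta_n,b+\eta_n]\times[1-\eta_n,1]$ contains $\mathcal D$. Using this box in (1.8), and its edge $u=1$ in (1.9), adds only $O(x^2e^{H^*-x})$, which is negligible.

On the box, $t$, $\sigma$, $R$ and $\log r\asymp1/N$ equal their values at $(b,1)$ up to factors $1+o(1)$. Since $\partial_uH=n\log r$,
$$
\sum_{(1-\eta_n)n\le k\le n}e^{H(b',k/n)}\sim\frac{e^{H(b',1)}}{1-1/r}
$$
uniformly for $|b'-b|\le\eta_n$. Hence $\kappa_n(x)\sim R/(1-1/r)$. As $\gamma=0$, the logarithm of this quantity is
$$
\sum_{j\ge1}j^{-1}r^{-j}\,\mathsf E_\theta(1-e^{\lambda S_j})^+,
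$$
which is the series in (2.1). Under $\mathsf P_\theta$ the mean and variance of $X$ are $O(1/N)$. The last expectation is therefore at most $\min(1,\lambda\mathsf E_\theta|S_j|)\le C(j/N)^{1/2}$. ∎

**Proof of Theorem 1.** Condition (M) holds. By convergence of types, the process in Proposition 1 is a positive multiple of the given one. The multiple does not affect $\tau$ or $T$, so we identify the two processes. The function $\Psi(s)=\Lambda(s,1/2)$ is strictly convex, is negative at $0$, and tends to infinity as $s\to\infty$. Thus $\tau_u$ is well defined and strictly decreasing in $u$, and $\tau_1=\tau$.

Self-similarity gives $\Lambda(a\lambda,a^2\theta)=a^\alpha\Lambda(\lambda,\theta)$. For any boundary $g$, it follows that
$$
f(t,b,u)=b^\alpha F_u(t)-t/2,\qquad F_u(t)=t^{\alpha/2}\{u\Psi(\sqrt t/g(u))+(1-u)\Psi(0)\}.
$$
At $t_u=g(u)^2\tau_u^2$ we have $F_u=0$ and $F_u'>0$. Since $f$ is convex in $t$,
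$$
h(b,u)\le-t_u/2,\quad\text{with equality exactly when }b^\alpha F_u'(t_u)=1/2.\tag{2.2}
$$

Now let $g\equiv1$. Then $h$ has a single maximum point $(b,1)$. The limiting parameters there satisfy $t=\tau^2$, $\lambda=\tau\sqrt{2\theta}$ and $\Lambda(\lambda,\theta)=0$. Thus $\partial_uh=-\Lambda(0,\theta)>0$. Lemma 1, dominated convergence and scaling yield
$$
\log\kappa_n(x)\to\int_0^\infty\mathsf E\big[(1-e^{\tau Z_s})^+e^{-[Z]_s/2}\big]\frac{ds}s.\tag{2.3}
$$
Replace $(Z_s,[Z]_s)$ by $(s^{1/\alpha}Z_1,s^{2/\alpha}[Z]_1)$ and substitute $v=s^{1/\alpha}[Z]_1^{1/2}$. The limit becomes $\log\kappa$.

In the variable $\xi=\log b$, we have $f_{\xi\xi}=0$ and $f_{t\xi}=\alpha/2$ at the saddle point. Hence $h_{\xi\xi}=-\alpha^2/(4f_{tt})$, while $\sigma^2\sim x^2f_{tt}$. By Proposition 1(c), Laplace's method applies to (1.9) and gives
$$
\mathsf P(S_n\ge xV_n)\sim\frac{2e^{H_1^*}}{\alpha\tau x\sqrt{2\pi}}.
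$$
Since $e^{H_1^*}=\rho(x/\sqrt n)^n$, this proves (1.4).

For the bounds on $\kappa$, let $\mathsf Q$ have density $e^{\tau Z_s-[Z]_s/2}$ up to time $s$. Under $\mathsf Q$, $Z$ is a Lévy process with Laplace exponent $\Psi(\tau+\cdot)$, so it drifts to $+\infty$. By the Wiener–Hopf formula [14, Section 48], $D=-\inf_sZ_s$ is infinitely divisible, with no drift and with Lévy measure $\int_0^\infty s^{-1}\mathsf Q(-Z_s\in dy)\,ds$ on $(0,\infty)$. So (2.3) says that $\kappa=\mathsf E_{\mathsf Q}e^{\tau D}$.

Suppose that $\mathsf P(Z_1<0)>0$. Then $\kappa>1$ by (1.3), and $e^{-(\tau+\tau')Z_s}$ is a $\mathsf Q$-martingale. Stopping it at the first passage below $-y$ gives
$$
\mathsf Q(D>y)\le e^{-(\tau+\tau')y},\qquad y>0.
$$
Equality holds exactly when there is no overshoot, that is, when $Z$ has no negative jumps. Integration gives $\kappa\le1+\tau/\tau'$, with the same case of equality.

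In the symmetric case, including $\alpha=2$, we have $\tau=\tau'$. If $1<\alpha<2$ and there are no negative jumps, then
$$
\Psi(s)=c\int_0^\infty(e^{sy-y^2/2}-1-sy)\,y^{-1-\alpha}dy.
$$
For $y>0$ we have $e^{y-y^2/2}<1+y$ and $e^{-y-y^2/2}>1-y$. Hence $\Psi(1)<0<\Psi(-1)$, so $\tau'<1<\tau$ and $\kappa>2$. ∎

**Proof of Theorem 2.** Here $H=-nI$, and $t$, $r$, $R$ and $\sigma/x$ do not depend on $n$. Theorem 4 gives the first equality in (1.5). The second follows from the minimax theorem, because $K$ is convex in $t$ and affine in $u\in[0,1]$. Part (i) is Lemma 1.

In case (ii), the spacing $1/n$ in (1.8) is small compared with the width $n^{-1/2}$ of the peak. Laplace's method gives the assertion, with
$$
C=\frac{xR}{b\sigma\sqrt{t\det\nabla^2I}}
$$
evaluated at $(b,u)$. Finally, $\min_{b'}I(b',1)>\min I$, so $\kappa_n(x)$ grows exponentially by (1.9). ∎

**Proof of Theorem 3.** (i) Let $U$ be uniform on $[-2,1]$, and put $\rho_0=\inf_{s>0}\mathsf Ee^{sU}<1$. Let $X$ have the law of $U$ with probability $1-p$, and be uniform on $[a,a+1]$ otherwise. For small $p$, choose $a>1$ so that $\mathsf EX=0$. Let $0<z<1/4$.

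If all $X_i$ lie in $[-2,1]$ and the first $\lceil4zn\rceil$ of them exceed $1/2$, then $M_n\ge2zn\ge z\sqrt nV_n$. Thus
$$
\mathsf P(M_n\ge z\sqrt nV_n)\ge(1-p)^n6^{-\lceil4zn\rceil}.
$$
If at most $z^2n$ observations exceed $1$, their sum is at most $z\sqrt nV_n$. In that case $S_n\ge z\sqrt nV_n$ forces the remaining observations to have a non-negative sum. Therefore, for $p<z^2$,
$$
\mathsf P(S_n\ge z\sqrt nV_n)\le(ep/z^2)^{z^2n}+(p+\rho_0)^n.
$$
Choose $z$ with $6^{-4z}>\rho_0$, and then take $p$ small.

(ii) Put $d=10^8$, $A=1+3d$ and $y_j=A^{j^2}$. Let $\mathsf P(X=y_j)=A^jy_j^{-2}$ for $j\ge1$. Place the remaining mass at the negative point that makes $\mathsf EX=0$. All moments of order less than $2$ are finite, and
$$
s_j:=\mathsf EX^2\mathbf 1\{X<y_j\}\sim A^j/(3d).
$$
For large $j$ and $y_{j-1}\le v<y_j$, the denominator in (1.6) is $s_j$. The numerator is at most $2y_j\mathsf EX\mathbf 1\{X\ge y_j\}\sim2A^j$, so (1.6) holds. Every subsequential limit of $S_n/a_n$ is non-degenerate and infinitely divisible, with no negative jumps. It is therefore unbounded above, and $\liminf\mathsf P(S_n>0)>0$.

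Take $x=n^\beta$, and choose $n=n_j$ so that $N\sim y_j^2/(d^2s_j)$. In the unit $y_j/d$, the function $NL$ converges to
$$
\Lambda(\lambda,\theta)=\lambda^2/2-\theta+(3/d)\big(e^{\lambda d-\theta d^2}-1-\lambda d\big).
$$
This unit differs from that of Proposition 1 by a factor with a finite positive limit, which does not affect suprema over $b$. We obtain
$$
f(t,b,u)=u(t^2b^2/2-3tb)-t(b^2+1)/2+E,\qquad-3/d\le E\le3e^{t/2}/d.
$$
Taking $b=1$ and $u=1/3$ gives $h^*\ge-6-3/d$.

For $u=1$, the polynomial part is minimized at $t_b=(b^2+6b+1)/(2b^2)$, where it equals $-(b^2+6b+1)^2/(8b^2)\le-8$. For $t\le t_b$ it is at most $-t/4$. Using $t=\min(t_b,32)$, we get $h(b,1)\le-8+3e^{16}/d<-7.5$ for all $b$. By Theorem 4, $x^{-2}\log\kappa_n(x)$ tends along $n_j$ to a limit greater than $1$. ∎

**Proof of Theorem 4.** Write $w_k=1/g(k/n)$, $M=\max_{1\le k\le n}w_kS_k$ and $\ell=\lceil N\log^2x\rceil$. For an interval of integers $J\subset\{1,\dots,n\}$ set
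$$
W_k(b)=bw_kS_k-\tfrac12b^2V_n^2-\tfrac12x^2,\qquad W_J(b)=\max_{k\in J}W_k(b),\qquad W(b)=\max_{1\le k\le n}W_k(b).
$$
Then $\mathsf Ee^{tW_k(b)}=e^{K(t,b,k/n)}$. Put
$$
\pi_k(b,y)=\frac{e^{H-ty}}{\sqrt{2\pi}\,t\sigma}(b,k/n).
$$
Fix a compact set $\mathcal G\subset\mathcal O$. We say that $(b,J)$ *lies in* $\mathcal G$ if $(b,k/n)\in\mathcal G$ for every $k\in J$.

**Proposition 2.** *Fix $y\in\mathbb R$. Uniformly for $(b,k/n)\in\mathcal G$,*
$$
\mathsf P(W_k(b)\ge y)\sim\pi_k(b,y).\tag{2.4}
$$
*Uniformly for $(b,J)$ lying in $\mathcal G$ with $\ell\le|J|\le4\ell$,*
$$
\mathsf P(W_J(b)\ge y)\sim\sum_{k\in J}R(b,k/n)\,\pi_k(b,y).\tag{2.5}
$$

**Proposition 3.** *Fix $A>0$. For every sufficiently large fixed $B$, the following hold for large $n$.*

*(a) The event $\mathcal E=\{V_n=0\}\cup\{W(b)\ge-1\text{ for some }b\notin[1/B,B]\}$ has probability at most $e^{-Ax^2}$.*

*(b) If $b\in[1/B,B]$ and $h(b,k/n)\le-A$ for all $k\in J$, then $\mathsf P(W_J(b)\ge-1)\le e^{-(A-1/2)x^2}$.*

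*(c) If $(b,J)$ and $(b,J')$ lie in $\mathcal G$ and the distance between $J$ and $J'$ is at least $\ell$, then*
$$
\mathsf P(W_J(b)\ge-1,\ W_{J'}(b)\ge-1)\le e^{H^*-c\log^2x}.
$$

Take $\mathcal G=\{h\ge h^*-2\}$ and $A=1-h^*$. Take $B$ so large that also $\mathcal G\subset[1/B,B]\times[0,1]$. By Proposition 1, $H^*/x^2\to h^*$ and eventually $\mathcal D\subset\{h\ge h^*-1\}$. This proves the assertions on $t,\sigma,R$ and on the order of $H^*$.

*Step 1: summation over time.* For $y\ge-1$ define
$$
P(y)=\int_{1/B}^B\mathsf P(W(b)\ge y)\frac{db}b,\qquad\Pi(y)=\sum_{k=1}^n\int_{(b,k/n)\in\mathcal D}R(b,k/n)\,\pi_k(b,y)\frac{db}b.
$$
The gradient of $H$ is $O(x^2)$ near $\mathcal G$. Hence $H\ge H^*-C$ on a $b$-interval of length $x^{-2}$ for at least $N$ values of $k$. Since $R\asymp1/N$ and $\sigma\asymp x$, for fixed $y$ we have
$$
cx^{-3}e^{H^*}\le\Pi(y)\le Cxe^{H^*}.\tag{2.6}
$$

Split $\{1,\dots,n\}$ into consecutive blocks $J_i$ of lengths between $\ell$ and $2\ell$. There are at most $x^2$ blocks. Given $b\in[1/B,B]$, call a block *relevant* if $h(b,k/n)\ge h^*-1$ for one of its elements. For large $n$, every relevant $(b,J_i)$ lies in $\mathcal G$, by the uniform continuity of $e^h$.

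Let $A_i=\{W_{J_i}(b)\ge y\}$. By Proposition 3(b), the irrelevant blocks contribute at most $x^2e^{(h^*-1/2)x^2}$. For two adjacent relevant blocks, apply (2.5) to each block and to their union. This gives
$$
\mathsf P(A_i\cap A_{i+1})=\mathsf P(A_i)+\mathsf P(A_{i+1})-\mathsf P(A_i\cup A_{i+1})=o\big(\mathsf P(A_i)+\mathsf P(A_{i+1})\big)
$$
uniformly. All other pairs of relevant blocks are covered by Proposition 3(c). Bonferroni's inequalities now show that, uniformly in $b$,
$$
\mathsf P(W(b)\ge y)=(1+o(1))\sum_{J_i\text{ relevant}}\ \sum_{k\in J_i}R(b,k/n)\,\pi_k(b,y)+O(x^{-4}e^{H^*}).
$$
The terms with $(b,k/n)\notin\mathcal D$ sum to $O(xe^{H^*-x})$. Integrating and using (2.6), we obtain
$$
P(y)\sim\Pi(y)\qquad\text{for each fixed }y\ge-1.\tag{2.7}
$$

*Step 2: integration over the scale.* Let $a_+^{-1/2}$ mean $a^{-1/2}$ for $a>0$, and $0$ otherwise. If $V_n>0$ and $v>0$, then
$$
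\mathbf 1\{M>vV_n\}=\frac v\pi\int_0^\infty(2bM-b^2V_n^2-v^2)_+^{-1/2}\,\frac{db}b.\tag{2.8}
$$
Indeed, the integrand vanishes when $M\le vV_n$. Otherwise the quadratic equals $V_n^2(b-b_-)(b_+-b)$, where $b_-b_+=v^2/V_n^2$, and
$$
\int_{b_-}^{b_+}\frac{db}{b\sqrt{(b-b_-)(b_+-b)}}=\frac\pi{\sqrt{b_-b_+}}.
$$

For $0<\varepsilon<1$ put
$$
F(w)=\frac1\varepsilon\int_0^\varepsilon(2w-2y)_+^{-1/2}dy=\frac{\sqrt{2w^+}-\sqrt{2(w-\varepsilon)^+}}\varepsilon.
$$
Use (2.8) with $v^2=x^2+2y$, multiply by $x/v$, and average over $y\in(0,\varepsilon)$ or $y\in(-\varepsilon,0)$. On $\{V_n>0\}$ this gives
$$
\frac x\pi\int_0^\infty F(W(b))\frac{db}b\le\mathbf 1\{M\ge xV_n\}\le\frac x\pi\int_0^\infty F(W(b)+\varepsilon)\frac{db}b.
$$
The left inequality is trivial when $V_n=0$. Outside $\mathcal E$, both integrands vanish for $b\notin[1/B,B]$. Also, $F$ is absolutely continuous, it vanishes on $(-\infty,0]$, and $F'$ is integrable. Taking expectations, we get
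$$
\frac x\pi\int F'(y)P(y)\,dy\le p_n\le\frac x\pi\int F'(y+\varepsilon)P(y)\,dy+\mathsf P(\mathcal E).\tag{2.9}
$$

Both $P$ and $\Pi$ are non-increasing, so they are bounded by $C\Pi(0)$ on $[-1,\infty)$. By (2.7) and dominated convergence, replacing $P$ by $\Pi$ in (2.9) produces an error $o(x\Pi(0))$. The term $\mathsf P(\mathcal E)$ is also $o(x\Pi(0))$. Uniformly for the values of $t$ that occur, and for $a\in\{0,\varepsilon\}$,
$$
\int F'(y+a)e^{-ty}dy=e^{ta}\,\frac{1-e^{-t\varepsilon}}{t\varepsilon}\sqrt{\frac{\pi t}2}=(1+O(\varepsilon))\sqrt{\frac{\pi t}2}.
$$
Letting $n\to\infty$ and then $\varepsilon\to0$ proves (1.8). The estimate of $\log p_n$ follows from (2.6).

For (1.9), replace $M$ by $S_n$, $W$ by $W_n$, and $h^*$ by $\max_bh(b,1)$. Step 1 then reduces to (2.4) and to Proposition 3(b) with $J=\{n\}$. Step 2 is unchanged. ∎

## 3. Proof of Proposition 1

Let $\chi(y)=\max\{-1,\min(y,1)\}$ and $\Delta(v)=\mathsf E\chi^2(X/v)+|\mathsf E\chi(X/v)|$.

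**Lemma 2.** *The unit and the subsequence can be chosen so that Proposition 1(a) and the following statements hold.*

*(i) $\Lambda$ has a positive second derivative in every direction $(p,q)$ with $p\ne0$, and $\Lambda(0,\theta)\to-\infty$ as $\theta\to\infty$.*

*(ii) For $(\lambda,\theta)$ in a compact subset of $(0,\infty)^2$, $s$ in a compact subset of $\mathbb R\setminus\{0\}$, and large $n$,*
$$
\big|\mathsf Ee^{(1+is)(\lambda X-\theta X^2)}\big|\le e^{L(\lambda,\theta)-c/N}.
$$

*(iii) For large $n$ and all $v\ge1$ we have $N\Delta(v)\le\epsilon(v)$, where $\epsilon$ does not depend on $n$ and $\epsilon(v)\to0$ as $v\to\infty$.*

*(iv) Let $b,u>0$. As $t\downarrow0$, $f(t,b,u)$ tends to $0$ through negative values. As $t\to\infty$, it tends to $+\infty$ or to $-\infty$. The limit $+\infty$ occurs for some $(b,u)$, and one can take $u=1$ if $g\equiv1$.*

*Proof.* Write $w=1/g(u)$.

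*Case (L).* Here $N\to z^{-2}$, and every non-constant polynomial in $X$ has a continuous law. Proposition 1(a) and (i)–(iii) follow from this and dominated convergence.

For (iv), put $\xi_1=bwX-b^2X^2/2$ and $\xi_0=-b^2X^2/2$. Then
$$
z^2f=u\log\mathsf Ee^{t\xi_1}+(1-u)\log\mathsf Ee^{t\xi_0}-tz^2/2.
$$
The right derivative at $0$ is at most $(z_-^2-z^2)/2<0$, and may be $-\infty$.

Let $\xi_1^*$ and $\xi_0^*$ be the essential suprema. If $u\xi_1^*+(1-u)\xi_0^*>z^2/2$, then $f\to+\infty$. Otherwise $z^2f\le u\log\mathsf Ee^{t(\xi_1-\xi_1^*)}\to-\infty$. The supremum of $u\xi_1^*+(1-u)\xi_0^*$ over $(b,u)$ is $z_+^2/2$, and for $g\equiv1$ it is approached with $u=1$. This proves (iv).

*Case (M).* Let $q(v)=\mathsf E\chi^2(X/v)$. Then $-vq'(v)=2v^{-2}\mathsf EX^2\mathbf 1\{|X|\le v\}$ almost everywhere. By (1.6), there is a $\beta>0$ such that, for large $v$, the function $v^\beta q(v)$ is non-increasing and $\Delta(v)\le Cq(v)$.

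Choose the unit $a\to\infty$ by $Nq(a)=1$. In this unit and for large $n$,
$$
N\Delta(v)\le CNq(v)\le Cv^{-\beta}\quad(v\ge1),\qquad Nq(v)\ge v^{-\beta}\quad(\text{fixed }v<1).\tag{3.1}
$$
This gives (iii). It also shows that the probability measures $N\chi^2(y)\mathsf P(X\in dy)$ are tight. Along a subsequence they converge to $\varsigma^2\delta_0+\chi^2(y)\nu(dy)$, where $\nu$ is a Lévy measure, and $N\mathsf E\chi(X)$ converges to some $\mu$. Hence $N(\mathsf Ee^{\lambda X-\theta X^2}-1)$ converges, locally uniformly on $\mathbb C\times\{\operatorname{Re}\theta>0\}$, to
$$
\Lambda(\lambda,\theta)=\mu\lambda+\varsigma^2(\lambda^2/2-\theta)+\int\big(e^{\lambda y-\theta y^2}-1-\lambda\chi(y)\big)\nu(dy).
$$
Since $N\to\infty$, so does $NL$. This is Proposition 1(a), with $Z$ having characteristics $(\mu,\varsigma^2,\nu)$.

Let $n\to\infty$ and then $v\to0$ in the second part of (3.1). We find that
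$$
\varsigma>0\quad\text{or}\quad\nu\text{ has infinite mass in every neighborhood of }0.\tag{3.2}
$$
Thus $\Lambda(0,\theta)\to-\infty$. The second derivative in (i) equals
$$
\varsigma^2p^2+\int(py-qy^2)^2e^{\lambda y-\theta y^2}\nu(dy),
$$
and
$$
\Lambda(\lambda,\theta)-\operatorname{Re}\Lambda\big((1+is)\lambda,(1+is)\theta\big)=\frac{\varsigma^2\lambda^2s^2}2+\int\big\{1-\cos\big(s(\lambda y-\theta y^2)\big)\big\}e^{\lambda y-\theta y^2}\nu(dy).
$$
Both are positive by (3.2). This proves (i) and (ii).

For (iv), write $f=\log\mathsf Ee^{t(U-1/2)}$, where $U=bwZ_u-b^2[Z]_1/2$. This variable is infinitely divisible, and its jumps are bounded above. If $\int y^2\nu(dy)=\infty$, then $\mathsf EU=-\infty$. Otherwise, passing to the limit in $vN|\mathsf E\chi(X/v)|\le CvNq(v)$ gives
$$
\Big|\mu+\int\{v\chi(y/v)-\chi(y)\}\nu(dy)\Big|\le\frac Cv\Big(\varsigma^2+\int y^2\nu(dy)\Big).
$$
Letting $v\to\infty$ shows that $\mathsf EZ_1=0$, so again $\mathsf EU<0$. This settles the behavior as $t\downarrow0$.

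We now use two facts about infinitely divisible laws [14, Sections 24 and 27]. Such a law is continuous if it has a Gaussian part or an infinite Lévy measure. It is bounded above exactly when its Lévy process has bounded variation and no positive jumps, and then its essential supremum is the drift.

By (3.2), $U$ and $Z_1$ have continuous laws. Thus $f\to+\infty$ if $\mathsf P(U>1/2)>0$, and $f\to-\infty$ otherwise. Also $\mathsf P(Z_1>0)=\lim\mathsf P(S_{\lfloor N\rfloor}>0)>0$. Take $u=1$. If $Z_1$ is unbounded above, then so is $U$ for small $b$. If not, $Z$ has a drift $\mu_0>0$, and $\operatorname{ess\,sup}U=bw\mu_0>1/2$ for large $b$. ∎

**Proof of Proposition 1(b) and (c).** Let $(b_n,u_n)\to(b,u)\in[0,\infty]\times[0,1]$. We show that $H(b_n,u_n)/x^2\to h(b,u)$.

Suppose first that $0<b<\infty$. Then $K(\cdot,b_n,u_n)/x^2\to f(\cdot,b,u)$ locally uniformly. If $f\to-\infty$, which includes the case $u=0$, the claim follows at once. Otherwise $f$ is strictly convex and has a negative minimum at an interior point. Since $K$ is convex in $t$, its normalized minima and its minimizers converge to those of $f$.

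If $b=0$, fix $t$ and use
$$
e^{t(wy-y^2/2)}\le1+tw\chi(y)+C_t\chi^2(y),\qquad0<w\le1.
$$
Lemma 2(iii) gives $\limsup H(b_n,u_n)/x^2\le-t/2$, and $t$ is arbitrary. If $b=\infty$, the choice $t=2\theta/b_n^2$ bounds the upper limit by $\Lambda(0,\theta)$, and $\theta$ is arbitrary.

Convergence along all convergent sequences in a compact space implies uniform convergence and continuity of the limit. Together with Lemma 2(iv), this proves (b).

On compact subsets of $\mathcal O$, the minimizers converge uniformly and $\partial_t^2f>0$. By Cauchy's formula, all derivatives of $NL$ converge. The implicit function theorem gives the convergence statements in (c). Finally, $\partial_uH=\partial_uK=n\log r$ at the minimizer. ∎

Since $N\gamma$ also converges uniformly to a continuous function, part (d) follows from the next lemma. Define
$$
G_m=\mathsf E_\theta\exp\Big\{\lambda\max_{0\le j\le m}(S_j-j\gamma)\Big\}.
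$$

**Lemma 3.** *Let $(\lambda,\theta,N\gamma)$ range over a compact subset of $(0,\infty)^2\times\mathbb R$. Put $r=\mathsf E_\theta e^{\lambda(X-\gamma)}$ and define $R$ by (1.7). For large $n$ we have $R\asymp1/N$, and $\log R$ is equicontinuous in these three parameters. Moreover,*
$$
G_m=\big(1+O(N/m)\big)R\sum_{j=0}^mr^j,\qquad m\ge N.\tag{3.3}
$$

*Proof.* Put $\bar r=\max(1,r)$, $q=\min(r,1/r)$, $\omega=e^{-1/N}$ and
$$
c_j=\bar r^{-j}\,\mathsf E_\theta\min\{1,e^{\lambda(S_j-j\gamma)}\},\qquad d_j=(\omega^j-c_j)/j.
$$
The quantity $\log r$, and the $\mathsf P_\theta$-mean and variance of $X-\gamma$, are $O(1/N)$. Hence $|1-c_j|\le C(j/N)^{1/2}$ for $j\le N$. By Lemma 2(i), $\mathsf E_\theta e^{\lambda(X-\gamma)/2}\le\sqrt r\,e^{-c/N}$. Since $\min(1,e^y)\le e^{y/2}$, it follows that $c_j\le e^{-cj/N}$ for all $j$. Consequently,
$$
|d_j|\le C(jN)^{-1/2}e^{-cj/N},\qquad\sum_j|d_j|\le C,\qquad\sum_jj|d_j|\le CN.\tag{3.4}
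$$
Thus $R=(1-\omega)\exp(\sum_jd_j)\asymp1/N$.

For $A>1$, the terms with $j\notin[N/A,AN]$ contribute $O(A^{-1/2})$ to $\sum_jd_j$. For $j\le AN$, the expression
$$
c_j=\bar r^{-j}e^{-jL(0,\theta)}\,\mathsf E\exp\{-\lambda(j\gamma-S_j)^+-\theta V_j^2\}
$$
is Lipschitz in $(\lambda,\theta,N\gamma)$, with a constant depending on $A$ but not on $n$ or $j$. This proves equicontinuity.

Spitzer's identity [17] states that, as power series,
$$
\sum_{m\ge0}G_m\zeta^m=\exp\Big\{\sum_{j\ge1}\frac{\zeta^j}j\,\mathsf E_\theta e^{\lambda(S_j-j\gamma)^+}\Big\}.
$$
Since $e^{y^+}=1+e^y-\min(1,e^y)$, we obtain
$$
\sum_{m\ge0}\bar r^{-m}G_m\zeta^m=\frac{1-\omega\zeta}{(1-\zeta)(1-q\zeta)}\,\exp\Big\{\sum_{j\ge1}d_j\zeta^j\Big\}.
$$
Let $e_m$ and $\beta_m$ be the coefficients of the first and second factors. By (3.4), $\sum|\beta_j|\le C$ and $\sum j|\beta_j|\le CN$. Also $\sum\beta_j=R/(1-\omega)$.

With $\Sigma_m=\sum_{i=0}^mq^i$, we have
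$$
e_m=(1-\omega)\Sigma_m+\omega q^m,\qquad e_i-e_{i-1}=(q-\omega)q^{i-1}\quad(i\ge1).
$$
The sequence $q^i$ is non-increasing, and $|q-\omega|\le C/N$. For $m\ge N$ it follows that
$$
e_m=\big(1+O(N/m)\big)(1-\omega)\Sigma_m,\qquad|e_{m-j}-e_m|\le\frac{Cj\,\Sigma_m}{Nm}.
$$
The second bound remains true for $j>m$ if we then put $e_{m-j}=0$. Therefore
$$
\bar r^{-m}G_m=\sum_{j\ge0}\beta_je_{m-j}=R\Sigma_m+O(\Sigma_m/m).
$$
Since $\bar r^m\Sigma_m=\sum_{j=0}^mr^j$, this is (3.3). ∎

## 4. Proof of Proposition 2

We first record a maximal inequality. Let $\theta$ lie in a compact subset of $(0,\infty)$, and let $s\ge0$ be bounded. Then
$$
\mathsf E_\theta\exp\Big\{s\max_{0\le j\le m}|S_j|\Big\}\le8e^{Csm/N},\qquad m\ge0.\tag{4.1}
$$
To see this, apply Doob's $L^2$ inequality to the submartingales $\exp\{\pm s(S_j-j\mathsf E_\theta X)/2\}$, and use $\partial_\lambda L=O(1/N)$.

Let $J=\{k,\dots,k+m\}$ with $0\le m\le4\ell$ and $(b,k/n)\in\mathcal G$. Evaluate all parameters at $(b,k/n)$. We shall prove that, uniformly,
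$$
\mathsf P(W_J(b)\ge y)\sim\pi_k(b,y)\,G_m.\tag{4.2}
$$
For $m=0$ this is (2.4). For $m\ge\ell-1$, note that $m/n\le Cx^{-2}\log^2x$. Proposition 1(c) then gives
$$
H\big(b,(k+j)/n\big)=H(b,k/n)+j\log r+O(x^{-2}\log^4x),\qquad0\le j\le m.
$$
Across $J$, the quantities $t$, $\sigma$ and $R$ vary by factors $1+o(1)$. So (4.2) and (3.3) imply (2.5).

*Step 1: change of measure.* Define $\mathsf Q$ by $d\mathsf Q=e^{tW_k-H}d\mathsf P$. Under $\mathsf Q$ the observations are independent. The first $k$ are tilted by $e^{\lambda X-\theta X^2}$, and the others have law $\mathsf P_\theta$. With $D=W_J-W_k\ge0$,
$$
e^{-H}\mathsf P(W_J\ge y)=\mathsf E_{\mathsf Q}\big[e^{-tW_k};\ W_k+D\ge y\big].\tag{4.3}
$$

*Step 2: straightening the boundary.* Put $S_j'=S_{k+j}-S_k$ and
$$
\tilde D=bw_k\max_{0\le j\le m}(S_j'-j\gamma),\qquad Y=\sum_{i=k+1}^{k+m}X_i^2,\qquad\Xi=\max_{0\le j\le m}|S_j'|+|S_k-\mathsf E_{\mathsf Q}S_k|.
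$$
We have
$$
w_{k+j}S_{k+j}-w_kS_k=w_kS_j'+(w_{k+j}-w_k)(S_j'+S_k).
$$
Since $\mathsf E_{\mathsf Q}S_k=k\,\partial_\lambda L(\lambda,\theta)=O(x^2)$, Taylor's formula gives
$$
(w_{k+j}-w_k)\,\mathsf E_{\mathsf Q}S_k=-w_kj\gamma+O(x^2m^2/n^2).
$$
Hence
$$
|D-\tilde D|\le C(m/n)\,\Xi+Cx^2m^2/n^2.\tag{4.4}
$$

By (4.1) and the bound $O(1/N)$ for $L$ and its derivatives,
$$
\mathsf E_{\mathsf Q}e^{\Xi/x}\le C,\qquad\mathsf E_{\mathsf Q}e^{4t\tilde D}+\mathsf E_{\mathsf Q}e^{\theta Y/2}\le e^{C\log^2x}.\tag{4.5}
$$
With (4.4) and the Cauchy–Schwarz inequality, this also gives $\mathsf E_{\mathsf Q}e^{2tD}\le e^{C\log^2x}$.

On $\{\Xi\le x^{3/2}\}$ we have $|D-\tilde D|\le\eta_n:=Cx^{-1/2}\log^2x$. The complement has $\mathsf Q$-probability at most $Ce^{-\sqrt x}$. The integrand in (4.3) is at most $Ce^{tD}$, so by Cauchy–Schwarz the complement contributes $O(e^{-c\sqrt x})$. The same holds with $\tilde D$ in place of $D$. Up to such errors, (4.3) therefore lies between $A(y+\eta_n)$ and $A(y-\eta_n)$, where
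$$
A(y')=\mathsf E_{\mathsf Q}\big[e^{-tW_k};\ W_k+\tilde D\ge y'\big].
$$
Put $W'=W_k+b^2Y/2$ and $\Gamma=\tilde D-b^2Y/2$. Then $W'$ is independent of $(\tilde D,\Gamma)$, and
$$
A(y')=\mathsf E_{\mathsf Q}\big[e^{t\tilde D}\,e^{-t(W'+\Gamma)};\ W'+\Gamma\ge y'\big].\tag{4.6}
$$

*Step 3: a local limit theorem.* We claim that, for $y_n\to y$ and uniformly for $|a|\le\sqrt x$,
$$
\mathsf E_{\mathsf Q}\big[e^{-t(W'+a)};\ W'+a\ge y_n\big]\sim\frac{e^{-ty}}{\sqrt{2\pi}\,t\sigma}.\tag{4.7}
$$
It suffices to prove this along any sequence of admissible $b,k,m,a$ for which $t$ converges.

The cumulant generating function of $W'$ is
$$
s\mapsto K(t+s,b,k/n)-K(t,b,k/n)-m\{L(0,\theta+sb^2/2)-L(0,\theta)\}.
$$
It is analytic and $O(x^2)$ in a fixed disc about $0$. Its first two derivatives at $0$ are $O(\log^2x)$ and $\sigma^2+O(\log^2x)$. Thus $(W'+a)/\sigma$ is asymptotically standard normal. Moreover, for each fixed $s_0$,
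$$
|\mathsf E_{\mathsf Q}e^{isW'}|\le e^{-cx^2s^2},\qquad|s|\le s_0.\tag{4.8}
$$
For small $s$ this follows from Taylor's formula. For the remaining $s$, apply Lemma 2(ii) to the first $k\ge cn$ observations.

Let $\mu_n=\sqrt{2\pi}\,\sigma\,\mathsf Q(W'+a\in\cdot)$. Choose a strictly positive, continuous, integrable function $\phi$ whose Fourier transform has compact support. Fourier inversion, (4.8) and dominated convergence give
$$
\int e^{ivw}\phi(w)\,\mu_n(dw)\to\int e^{ivw}\phi(w)\,dw\quad(v\in\mathbb R),\qquad\sup_{w'}\int\phi(w-w')\,\mu_n(dw)\le C.
$$
By the continuity theorem, $\mu_n$ converges vaguely to Lebesgue measure. Its mass on unit intervals is uniformly bounded. Integrating $e^{-tw}\mathbf 1\{w\ge y_n\}$ proves (4.7).

By (4.5), $\mathsf Q(|\Gamma|>\sqrt x)\le e^{-c\sqrt x}$. This event thus contributes $O(e^{-c\sqrt x})$ both to (4.6) and to $\mathsf E_{\mathsf Q}e^{t\tilde D}=G_m\ge1$. On its complement, condition on $(\tilde D,\Gamma)$ and apply (4.7). We obtain
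$$
A(y\pm\eta_n)\sim\frac{e^{-ty}G_m}{\sqrt{2\pi}\,t\sigma},
$$
which proves (4.2). ∎

## 5. Proof of Proposition 3

**Proof of (a).** Let $x\ge2$. Since $g\ge1$, we have $M\le M_n^+$. The inequality $W(b)\ge-1$ implies
$$
bM_n^+\ge b^2V_n^2/2+x^2/4.\tag{5.1}
$$

If $b>B$, then (5.1) gives $M_n^+\ge BV_n^2/2$. This also holds when $V_n=0$. For fixed $\theta$ and $B\ge1$, (4.1) yields
$$
\mathsf P(M_n^+\ge BV_n^2/2)\le e^{nL(0,\theta)}\,\mathsf E_\theta e^{2\theta M_n^+/B}\le\exp\big\{\big(\Lambda(0,\theta)+C_\theta/B+o(1)\big)x^2\big\}.
$$
Choose $\theta$ with $\Lambda(0,\theta)<-A-2$, and then $B>C_\theta$.

If $b<1/B$, then (5.1) gives both $M_n\ge xV_n/2$ and $M_n\ge Bx^2/4$. Fix $v\ge1$, and suppose that at most $x^2/16$ of the $|X_i|$ exceed $v$. Their absolute values then sum to at most $xV_n/4\le M_n/2$. It follows that
$$
\max_{k\le n}\sum_{i\le k}\chi(X_i/v)\ge\frac{Bx^2}{8v}.
$$
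By Lemma 2(iii), $n\mathsf P(|X|>v)\le\epsilon(v)x^2$ and $\mathsf Ee^{\chi(X/v)}\le1+\epsilon(v)/N$. For large $v$, the binomial tail bound and the exponential maximal inequality show that the case $b<1/B$ has probability at most
$$
\big(16e\,\epsilon(v)\big)^{x^2/16}+\exp\big\{\big(\epsilon(v)-B/(8v)\big)x^2\big\}.
$$
Taking first $v$ and then $B$ large proves (a).

**Proof of (b).** Call $\mathcal C=\{k,\dots,k+m\}$ a *cell* if $0\le m\le N$. Every interval $J$ is a union of at most $x^2+1$ cells. For a cell put $\bar w=\max_{j\in\mathcal C}w_j$ and
$$
\overline W_{\mathcal C}=b\bar w\max_{j\in\mathcal C}S_j-\tfrac12b^2V_n^2-\tfrac12x^2.
$$
If $W_j(b)\ge-1$ for some $j\in\mathcal C$, then $S_j>0$, and so $\overline W_{\mathcal C}\ge-1$.

Let $b$ and $t$ lie in a compact subset of $(0,\infty)$, and put $\bar\lambda=tb\bar w$ and $\theta=tb^2/2$. Since $\bar w-w_k=O(x^{-2})$, (4.1) gives
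$$
\mathsf Ee^{t\overline W_{\mathcal C}}=e^{kL(\bar\lambda,\theta)+(n-k)L(0,\theta)-tx^2/2}\,\mathsf E_\theta e^{\bar\lambda\max_{0\le j\le m}S_j}\le Ce^{K(t,b,k/n)}.\tag{5.2}
$$

The set $\{h\le-A\}\cap([1/B,B]\times[0,1])$ is compact. Hence there are finitely many values of $t$ such that, at each point of this set, one of them satisfies $f<-A+1/4$. For large $n$, the same value satisfies $K\le(-A+1/3)x^2$. Markov's inequality, (5.2) and summation over the cells prove (b).

**Proof of (c).** We may assume that $J$ precedes $J'$. Take cells $\mathcal C\subset J$ and $\mathcal C'\subset J'$. Let $t$ and $t'$ be the minimizers of $K$ at their left endpoints, and let $(\bar\lambda,\theta)$ and $(\bar\lambda',\theta')$ be the corresponding parameters in (5.2).

There are at least $\ell$ indices $i$ with $\max\mathcal C<i\le\min\mathcal C'$. Such an observation enters $t\overline W_{\mathcal C}$ only through the summand $-\theta X_i^2$. It enters $t'\overline W_{\mathcal C'}$ only through the summand $\bar\lambda'X_i-\theta'X_i^2$. Since $\bar\lambda'\ge c$, Lemma 2(i) gives
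$$
L\Big(\frac{\bar\lambda'}2,\frac{\theta+\theta'}2\Big)\le\frac{L(0,\theta)+L(\bar\lambda',\theta')}2-\frac cN.
$$
Integrate out these observations, and apply the Cauchy–Schwarz inequality to the others. By (5.2),
$$
\mathsf Ee^{(t\overline W_{\mathcal C}+t'\overline W_{\mathcal C'})/2}\le e^{-c\ell/N}\big(\mathsf Ee^{t\overline W_{\mathcal C}}\,\mathsf Ee^{t'\overline W_{\mathcal C'}}\big)^{1/2}\le Ce^{H^*-c\log^2x}.
$$
Now use Markov's inequality and sum over the $O(x^4)$ pairs of cells. The polynomial factor is absorbed by decreasing $c$. ∎

## References

[1] Bahadur, R.R. and Ranga Rao, R. (1960). On deviations of the sample mean. *Ann. Math. Statist.* **31** 1015–1027.

[2] Borovkov, A.A. (1964). Analysis of large deviations in boundary-value problems with arbitrary boundaries. I, II. *Sibirsk. Mat. Zh.* **5** 253–289, 750–767.

[3] Borovkov, K. (2025). On large deviation probabilities for self-normalized sums of random variables. arXiv:2501.12480.

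[4] Csörgő, M. and Hu, Z. (2012). Weak convergence of self-normalized partial sums processes. arXiv:1204.2074.

[5] Giné, E. and Mason, D.M. (1998). On the LIL for self-normalized sums of IID random variables. *J. Theoret. Probab.* **11** 351–370.

[6] Hu, Z., Shao,  Q.-M. and Wang, Q. (2009). Cramér type moderate deviations for the maximum of self-normalized sums. *Electron. J. Probab.* **14** 1181–1197.

[7] Jing, B.-Y., Liu, Y., Wang, S. and Zhou, W. (2026). A geometric proof of multivariate self-normalized moderate deviations via ridge regularization. arXiv:2611.05822.

[8] Jing, B.-Y., Shao, Q.-M. and Zhou, W. (2004). Saddlepoint approximation for Student's $t$-statistic with no moment conditions. *Ann. Statist.* **32** 2679–2711.

[9] Jing, B.-Y., Shao, Q.-M. and Zhou, W. (2008). Towards a universal self-normalized moderate deviation. *Trans. Amer. Math. Soc.* **360** 4263–4285.

[10] Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026). Sharp Cramér-type moderate deviation bounds for the self-normalized maximum of partial sums. arXiv:2610.21975.

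[11] Liu, W., Shao, Q.-M. and Wang, Q. (2013). Self-normalized Cramér type moderate deviations for the maximum of sums. *Bernoulli* **19** 1006–1027.

[12] Logan, B.F., Mallows, C.L., Rice, S.O. and Shepp, L.A. (1973). Limit distributions of self-normalized sums. *Ann. Probab.* **1** 788–809.

[13] Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.* **145** 51–73.

[14] Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions.* Cambridge: Cambridge Univ. Press.

[15] Shao, Q.-M. (1997). Self-normalized large deviations. *Ann. Probab.* **25** 285–328.

[16] Siegmund, D. (1982). Large deviations for boundary crossing probabilities. *Ann. Probab.* **10** 581–588.

[17] Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* **82** 323–339.

[18] Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.* **36** 546–551.
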